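# THE THIN-CUT PROFILE, EDGE CONNECTIVITY, AND THE VARIANCE–MIXING FRONTIER OF NON-REVERSIBLE LIFTS OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be an irreducible reversible generator on $n$ states, with stationary law $\pi$ and conductances $w$. A non-reversible sampler may add vorticity and auxiliary states, provided it preserves $\pi$ and the mean traffic on each edge. How small can its worst-case asymptotic variance $V^*$ be if it must mix in time $t$?

We answer this for every $L$, up to logarithmic factors in variance and time. The answer is the *thin-cut profile*
$$\beta(t)=\max\{\pi(B)/w(\partial B):\ 0<\pi(B)\le 1/2,\ w(\partial B)\le 1/t\}.$$
First, every sampler that mixes in time $t$ has $V^*\ge\frac23\beta(Ct)$. Second, for $t$ between the inverse conductance and the inverse minimum cut, some continuous-time lift mixes in time $O(t\log n)$ and has $V^*=O(\beta(t)\log n)$. For lazy chains this also holds in discrete time, with powers of $\log(1/\pi_{\min})$ in place of $\log n$. Third, the least mixing time at which a lift of a lazy chain can match independent sampling on every observable is the inverse minimum cut, up to universal constants. Fourth, if functions of the auxiliary states count as observables, the continuous-time frontier becomes $V\approx\beta(\sqrt{Vt})$, up to powers of $\log n$. The lower bound here applies to every chain obtained by vorticity alone. Finally, the same cuts govern unbiased estimation at finite horizons.

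*2020 Mathematics Subject Classification.* Primary 60J22, 60J10; Secondary 60J27, 05C21, 05C40.

*Key words and phrases.* non-reversible Markov chains, lifting, asymptotic variance, mixing time, vorticity, edge connectivity.

## 1. Introduction

Non-reversibility is used both to shorten the mixing time [4, 5] and to lower the asymptotic variance of ergodic averages [14, 19]. This paper determines which combinations of the two are possible.

Let $G$ be a connected graph on a set $\mathcal X$ of $n\ge2$ states, with conductances $w_{xy}=w_{yx}>0$ on its edges and a positive target law $\pi$. The reversible generator $L$ has rates $L_{xy}=w_{xy}/\pi_x$. A *sampler* for $L$ is an irreducible generator $\hat Q$ on a finite set, together with a projection to $\mathcal X$. We require that in stationarity the projected process has law $\pi$ and jumps from $x$ to $y$ at mean rate
$$w_{xy}+J_{xy},\qquad J^\top=-J. \tag{1}$$
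Thus all samplers use each edge equally often on average. The exit rates of $\hat Q$ are unrestricted.

A sampler with $J=0$ is a *lift*, as in Chen, Lovász and Pak [4]. The samplers without auxiliary states form the admissible vorticity polytope $\mathcal M(L,\pi)$ of Eriksson [7]. We call $L$ *lazy* if its exit rates are at most $1/2$. A *discrete-time sampler* for a lazy $L$ is a stochastic matrix $\hat P$ such that $\hat P-I$ is a sampler.

Let $t_{\rm mix}$ be the worst-case time for the sampler to come within total variation distance $1/4$ of stationarity, on its own state space. Let $\sigma^2(f)$ be the limit of $T^{-1}\operatorname{Var}\int_0^Tf(X_s)\,ds$, with a sum in discrete time. Define
$$V^*:=\sup\{\sigma^2(f):\ f:\mathcal X\to\mathbb R,\ \operatorname{Var}_\pi f=1\}.$$
Let $\hat V\ge V^*$ be the same supremum over all functions of the sampler's state. On $\mathcal M(L,\pi)$ the two agree. In discrete time, independent sampling has $V^*=1$.

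Eriksson [7] shows that one circulation of unbounded strength can drive $V^*$ to zero exactly when $G$ is factor-critical. That limit leaves the class of Markov generators. Inside $\mathcal M(L,\pi)$, he finds that the variance on a cycle can fall by a factor of order $n^2$ with no gain in spectral gap, and that one weak edge destroys this effect. These results suggest three questions.

1. *The frontier:* Which pairs $(V^*,t_{\rm mix})$ can samplers for a given $L$ achieve?
2. *Collapse:* At what mixing time can a genuine Markov chain match independent sampling on all observables at once?
3. *Hidden states:* How does the answer change when every function of the state is an observable?

A *cut* is a set $B\subset\mathcal X$ with $0<\pi(B)\le1/2$. Put $w(\partial B):=\sum_{x\in B,\,y\notin B}w_{xy}$. With $B$ ranging over cuts, define
$$\Phi:=\min_B\frac{w(\partial B)}{\pi(B)},\qquad \kappa:=\min_Bw(\partial B),\qquad \beta(t):=\max_{B:\ w(\partial B)\le1/t}\frac{\pi(B)}{w(\partial B)}, \tag{2}$$
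where $\beta(t):=0$ for $t>1/\kappa$. So $\beta(t)$ is the longest mean sojourn in a cut that is entered at most once per time $t$ on average. Throughout, $C,c>0$ are universal constants, $\|\cdot\|$ is the stationary $L^2$ norm, and $\ell:=\log(1/\pi_{\min})\ge\log n$.

**Overview of Main Results.**

- **The Variance–Mixing Frontier (Theorems 2.1 and 5.1).** Let $V_{\rm opt}(t)$ be the infimum of $V^*$ over continuous-time samplers with $t_{\rm mix}\le t$. For every $L$ and every $t\ge1/\Phi$,
$$V_{\rm opt}(t)\ \ge\ \tfrac23\,\beta(Ct),\qquad V_{\rm opt}(Ct\log n)\ \le\ C\beta(t)\log n.$$
For lazy $L$, the lower bound holds in discrete time, and a discrete-time lift attains $t_{\rm mix}\le Ct\ell^4$ and $V^*\le C\ell^3\max(1,\beta(t))$. The lower bound is witnessed by one indicator function that depends only on $L$ and $t$. It therefore also binds samplers tailored to the observable.

- **The Collapse Threshold (Theorem 4.1).** For lazy $L$, the least mixing time of a discrete-time sampler with $V^*\le1$ lies between $c/\kappa$ and $C/\kappa$.

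- **The Frontier for All Observables (Theorems 2.1 and 6.1).** Every sampler, and so every member of $\mathcal M(L,\pi)$, satisfies $\hat V\ge\frac23\beta\big(C(\hat Vt_{\rm mix})^{1/2}\big)$. Continuous-time samplers with auxiliary states attain this up to factors $\log^3n$.

- **Finite Horizons (Theorem 6.2).** The same cuts bound the travel needed by any unbiased linear estimator based on a walk started from $\pi$. If travel carries no weight in the average, one process attains this bound at all accuracies $2^{-2},\dots,2^{-K}$ simultaneously, within a factor $CK\log^3n$.

Chen, Lovász and Pak [4] proved that the best mixing time of a lift is $1/\Phi$ up to a logarithmic factor; see also [1]. That is one endpoint of the frontier. Their constructions and ours are existence results that use global knowledge of the chain.

The variance comparisons in [14, 19] show improvement without identifying the optimum. The singular-value gap of Chatterjee [3], developed by Eberle and Lörler [6], controls the relaxation of time averages and bounds $V^*$ from above. Maekawa and Ito [12] bound the variance reduction on a fixed state space by the entropy production. At the other extreme, rotor walks [10] have error $O(1/T)$, but they are deterministic and never mix.

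## 2. The Thin-Cut Variance Floor

Let $\tau$ be the norm of $(-\hat Q)^{-1}$, or of $(I-\hat P)^{-1}$, on mean-zero functions. This is the relaxation time of [3]. If $\hat P=I+\varepsilon\hat Q$ with $\varepsilon$ small, then $\hat P$ is a discrete-time sampler for $\varepsilon L$, and
$$\tau(\hat Q)=\varepsilon\,\tau(\hat P),\qquad \sigma^2(f,\hat Q)=\varepsilon\big(\sigma^2(f,\hat P)+\operatorname{Var}f\big). \tag{3}$$

**Theorem 2.1** (Thin-cut floor). *The following hold for every sampler, in continuous or discrete time.*

(a) *If a cut $B$ has $w(\partial B)\le10^{-7}/\tau$, then $\sigma^2(\mathbf 1_B)\ge\frac23\,\pi(B)^2/w(\partial B)$.*

(b) *$\tau\le6t_{\rm mix}$, and hence $V^*\ge\frac23\beta(Ct_{\rm mix})$.*

(c) *$\tau^2\le6\hat Vt_{\rm mix}$, and hence $\hat V\ge V^*\ge\frac23\beta\big(C(\hat Vt_{\rm mix})^{1/2}\big)$.*

*Proof. Proof of (a).* By (3) it suffices to treat discrete time. Put $f=\mathbf 1_B$, $p=\pi(B)$ and $\delta=w(\partial B)$. For the stationary chain let $S_j=\sum_{i<j}f(X_i)$. Entries into $B$ balance exits, so by (1) each has probability $\delta$ per step.

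Let $s=\lceil4\tau\rceil$. Since $\tau\ge1/2$, we have $s\le6\tau$. On mean-zero functions the operator
$$A:=\frac1s\sum_{j<s}\hat P^j=\frac1s(I-\hat P^s)(I-\hat P)^{-1}$$
has norm at most $1/2$. Therefore
$$p-s\delta\ \le\ \langle f,Af\rangle\ \le\ p^2+\tfrac12p(1-p)\ \le\ \tfrac34p,$$
which gives $p\le4s\delta$.

Let $u$ be the mean-zero solution of $(I-\hat P)u=f-p$. For $j\le s$, the function $u-\hat P^ju$ is the centered version of $x\mapsto\mathbb E_xS_j$. Its norm is at most $\|S_j\|\le\|S_s\|$. Averaging over $j$ gives $\|u\|/2\le\|u-Au\|\le\|S_s\|$.

Take $m=10^4s$. Then $S_m$ is a sum of $10^4$ non-negative blocks distributed as $S_s$, so $\|S_m\|\ge100\|S_s\|$. Hence $\|u\|\le\|S_m\|/50$. Now write
$$S_m=mp+\sum_{j<m}\big(u(X_{j+1})-\hat Pu(X_j)\big)+u(X_0)-u(X_m).$$
The sum is a martingale with variance $m\sigma^2(f)$. Consequently
$$0.96\,\|S_m\|\le mp+\sqrt m\,\sigma(f).$$

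On the other hand, $\mathbb P(S_m>0)\le p+m\delta\le1.001\,m\delta$. Cauchy–Schwarz gives $\|S_m\|\ge mp/\sqrt{1.001\,m\delta}$. Since $m\delta\le0.01$,
$$\sigma(f)\ \ge\ \frac p{\sqrt\delta}\big(0.95-\sqrt{m\delta}\big)\ \ge\ 0.85\,\frac p{\sqrt\delta}.$$

*Proof of (b).* A comparison of this kind is in [3]; we include the short argument. At time $jt_{\rm mix}$ the total variation distance is at most $2^{-j}$. By interpolation between $L^1$ and $L^\infty$, the semigroup at that time has squared norm at most $4\cdot2^{-j}$ on mean-zero functions. Hence
$$\tau\le t_{\rm mix}\sum_{j\ge0}\min(1,2^{1-j/2})\le6t_{\rm mix}.$$
Now apply (a), using $\operatorname{Var}_\pi\mathbf 1_B\le\pi(B)$.

*Proof of (c).* Choose a mean-zero unit vector $u$ whose image $g$ under $-\hat Q$, or under $I-\hat P$, has norm $1/\tau$. Let $u_s,g_s$ be their evolutions under the semigroup. In either time convention, $\|u_s\|^2$ decreases at rate $\sigma^2(g_s)\le\hat V/\tau^2$. By the proof of (b), it has decreased by at least $1/2$ at time $3t_{\rm mix}$. So $\tau^2\le6\hat Vt_{\rm mix}$, and (a) applies. $\square$

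## 3. Lifts from Random Laps

In this section $L$ is lazy, $P=I+L$, and $w_{xx}:=\pi_xP_{xx}\ge\pi_x/2$. A *walk* $\gamma=(\gamma_0,\dots,\gamma_\Lambda)$ either follows an edge or holds at each step. Put
$$\gamma(f):=\sum_{j<\Lambda}\tfrac12\big(f(\gamma_j)+f(\gamma_{j+1})\big).$$
This is additive under concatenation and invariant under reversal. As in [4], the auxiliary state will store a walk.

**Lemma 3.1** (Laps). *Let $M\ge2$ be an integer. Let $\Gamma$ be a randomly chosen walk of length $\Lambda\in[1,11M]$ such that:*

(i) *its two endpoints are independent and identically distributed;*

(ii) *the expected number of steps from $x$ to $y$ is $w_{xy}\,\mathbb E\Lambda$ for all $x,y$;*

(iii) *$\Lambda=A+U$, where $U$ is uniform on $\{1,\dots,M\}$ and independent of $(A,\Gamma_0,\Gamma_\Lambda)$.*

*Then there is a discrete-time lift with at most $Cn^2M^2$ states and $t_{\rm mix}\le CM$, such that $\sigma^2(f)\le3\,\mathbb E[\Gamma(f)^2]/\mathbb E\Lambda$ whenever $\pi(f)=0$.*

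*Proof.* By Carathéodory's theorem, we may replace the law of $\Gamma$ by one supported on $Cn^2M$ walks while preserving three things: the law of $(\Gamma_0,\Gamma_\Lambda,\Lambda)$, the expected step counts, and the quadratic form $\mathbb E[\Gamma(f)^2]$.

The states are the pairs $(\gamma,j)$ with $\gamma$ in the support and $0\le j<\Lambda(\gamma)$. Such a state projects to $\gamma_j$. The chain advances along $\gamma$. At the end it draws a new lap, conditioned to start where $\gamma$ finished. By (i) the chain is irreducible, with stationary law $\mathbb P(\Gamma=\gamma)/\mathbb E\Lambda$. By (ii) it is a lift.

The successive endpoints are independent, so the laps form a bounded 1-dependent sequence. By (ii), $\mathbb E\Gamma(f)=0$. The central limit theorem, with the law of large numbers for the lap lengths, gives
$$\sigma^2(f)=\frac{\mathbb E[\Gamma(f)^2]+2\,\mathbb E[\Gamma(f)\Gamma'(f)]}{\mathbb E\Lambda},$$
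where $\Gamma'$ is the next lap. The variance bound follows by Cauchy–Schwarz.

For mixing, start two copies anywhere. Let each finish its current lap and run one more lap to a common endpoint. Their arrival times differ by at most $22M$. For the next $K$ laps give them the same endpoints and the same values of $A$.

A sum of $K$ independent copies of $U$ is unimodal, with largest atom at most $C/(M\sqrt K)$. Shifting it by at most $22M$ therefore changes its law by at most $C/\sqrt K$ in total variation. For a large constant $K$, the copies can thus be coupled to finish these laps simultaneously with probability at least $3/4$. After that they agree. $\square$

The next lemma pads a route so that it satisfies (ii) and (iii).

**Lemma 3.2** (Padding). *Let $N\ge2$ and $D\ge1$ be integers, and put $M=ND$. Let $\Gamma$ be a randomly chosen walk without holding steps that visits random hubs $y_1,\dots,y_N$. Suppose that:*

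(i) *$\Gamma$ runs from $y_1$ to $y_2$, and these are independent with law $\pi$;*

(ii) *$\Gamma$ has length at most $2M$, and traverses each edge $e$ at most $2Mw_e$ times in expectation;*

(iii) *the joint law of the hubs is at most $2\pi^{\otimes N}$, and each hub has law at least $\pi/2$.*

*Then there is a discrete-time lift with at most $Cn^2M^2$ states and $t_{\rm mix}\le CM$, such that*
$$\sigma^2(f)\le C\big(D\|f\|^2+M^{-1}\operatorname{Var}\Gamma(f)\big)\qquad\text{whenever }\pi(f)=0.$$

*Proof.* Reverse $\Gamma$ with probability $1/2$. Draw an independent $U$, uniform on $\{1,\dots,M\}$. Insert $U$ holding steps at the hubs, at most $D$ at each, by a rule depending only on $U$. The expected step counts $a_{xy}$ are now symmetric and at most $4Mw_{xy}$, including when $x=y$.

Let $b_{xy}=4Mw_{xy}-a_{xy}$, and let $\nu_x\ge N\pi_x/2$ be the expected number of hubs at $x$. Independently at each hub, located at $x$ say, draw $y\sim P(x,\cdot)$. With probability
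$$\frac{b_{xy}}{8D\,\nu_xP_{xy}}\le1,$$
insert $4D$ round trips $x\to y\to x$. This adds exactly $b_{xy}$ to each expected step count, again including $x=y$. The resulting lap has length at most $11M$ and mean length $4M$, so Lemma 3.1 applies.

It remains to bound the variance of the inserted part of the lap sum. Suppose first that the hubs are independent with law $\pi$. Given $U$, the holding steps contribute $N$ independent centered terms. The round trips contribute $N$ independent terms that do not involve $U$. Each term has second moment at most $64D^2\|f\|^2$, so the variance is at most $CND^2\|f\|^2$. By (iii), passing to the actual law of the hubs at most doubles this bound. The whole lap sum has mean zero, and the claim follows. $\square$

## 4. Edge Connectivity and the Collapse Threshold

**Theorem 4.1** (Threshold for matching independent sampling). *Let $L$ be lazy.*

(a) *Every discrete-time sampler with $V^*\le1$ has $t_{\rm mix}\ge c/\kappa$.*

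(b) *For every integer $M\ge3/\kappa$, there is a discrete-time lift with at most $Cn^2M^2$ states such that*
$$t_{\rm mix}\le CM,\qquad V^*\le\frac1{M\pi_{\min}}\le\frac16.$$

*Proof. Proof of (a).* Laziness gives $w(\partial B)\le\pi(B)/2$, so $\beta(t)\ge2$ for $t\le1/\kappa$. If $Ct_{\rm mix}\le1/\kappa$, then Theorem 2.1(b) gives $V^*\ge4/3$.

*Proof of (b).* Since $\kappa\le w(\partial\{x\})\le\pi_x/2$, we have $\pi_x/\kappa\ge2$ and $M\pi_x\ge6$ for all $x$.

*A random spanning tree.* Every partition of $\mathcal X$ into $r\ge2$ parts has crossing weight at least $r\kappa/2$. By the Nash-Williams–Tutte theorem [13], the vector $2w/\kappa$ therefore dominates a convex combination $z$ of spanning trees. The $z$-degree of $x$ is at most $\pi_x/\kappa$.

Singh and Lau [18] proved the following. For any edge costs and any point $z$ of the spanning tree polytope with degrees at most given integers $d_x$, some spanning tree costs no more than $z$ and has degrees at most $d_x+1$. By the minimax theorem, there is thus a random spanning tree $T$ with
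$$\mathbb P(e\in T)\le\frac{2w_e}\kappa,\qquad \deg_T(x)\le\frac{\pi_x}\kappa+2\le\frac{2\pi_x}\kappa\quad\text{always}.$$

*Exact edge traffic.* Let $\Lambda=4M+U$, with $U$ independent and uniform on $\{1,\dots,M\}$. Put $b_e=w_e\mathbb E\Lambda-\mathbb P(e\in T)\ge0$. We round the $b_e$ to neighboring integers, preserving their means and changing each vertex sum by at most $2$.

This is the Beck–Fiala argument [2], run as a martingale. Hold the sum fixed at each vertex that has at least three fractional edges. There are fewer such vertices than fractional edges, so some direction of motion remains. Move along it with mean zero until another edge becomes integral, and repeat.

Add the rounded multiplicities to $T$. The resulting connected multigraph has degree at $x$ at most
$$\frac{2\pi_x}\kappa+\frac52M\pi_x+2\ \le\ \frac72M\pi_x\ \le\ \lfloor\Lambda\pi_x\rfloor.$$
From a fixed root, take a closed walk that traverses each of its edges once in each direction.

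*Nearly exact occupation.* Insert holding steps until the walk spends $\lfloor\Lambda\pi_x\rfloor$ steps at each $x$. Place the remaining $\sum_x\{\Lambda\pi_x\}$ holding steps independently, with probabilities proportional to the fractional parts $\{\Lambda\pi_x\}$.

The lap has length $\Lambda$ and conditional mean occupation $\Lambda\pi$. Its expected edge counts are correct by construction, so its expected holding counts are correct too. If $\pi(f)=0$, only the last placements contribute to $\mathbb E[\Gamma(f)^2]$. Hence
$$\mathbb E[\Gamma(f)^2]\le\sum_xf(x)^2\le\|f\|^2/\pi_{\min}.$$
Lemma 3.1 completes the proof. $\square$

## 5. Random Tours, Hub Networks, and the Variance–Mixing Frontier

**Theorem 5.1** (Attainment of the thin-cut floor). *Let $t\ge1/\Phi$.*

(a) Continuous time. *For every $h>0$ with $h\ge\beta(t)$, there is a lift with $t_{\rm mix}\le Ct\log n$ and $V^*\le Ch\log n$.*

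(b) Discrete time. *If $L$ is lazy, there is a discrete-time lift with at most $Cn^2t^2\ell^8$ states such that*
$$t_{\rm mix}\le Ct\ell^4,\qquad V^*\le C\ell^3\max(1,\beta(t)).$$

The idea is to draw about $t/h$ independent samples and visit them in an economical order. In continuous time the travel can be made fast, so that it does not affect the average. In discrete time every step is counted, and a long random route has large variance. We then replace it by a connected network of short, weakly dependent pieces.

Since $\beta(t)\le1/\Phi\le t$, we may assume $\beta(t)\le h\le t$. Set
$$\rho:=\min(1/2,\,h/t),\qquad k:=\lceil1/\rho\rceil.$$
Then $kh\le4t$. Treating the cases $w(\partial B)\le1/t$ and $w(\partial B)>1/t$ separately gives
$$\min(1,k\pi(B))\le kh\,w(\partial B)\qquad\text{for every cut }B. \tag{4}$$

A *tour* of $k$ points is a cyclic ordering of them, with a simple path, called a *leg*, from each to the next.

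**Lemma 5.2** (Tours). *There is a random tour of $k$ independent $\pi$-samples that traverses each edge $e$ at most $akh\,w_e$ times in expectation, where $1\le a\le C\log n$.*

*Proof.* We convert stretch into congestion by duality, as in [17]. There are finitely many deterministic rules assigning a tour to each $k$-tuple. By the minimax theorem it suffices, for each choice of edge lengths $\lambda_e>0$, to find a rule with expected length at most $akh\sum_ew_e\lambda_e$.

Let $d$ be the shortest-path metric. By [8], every $n$-point metric is dominated by a random tree metric with expected stretch $C\log n$ on each pair. So some tree metric $d_T\ge d$ satisfies
$$\sum_ew_e\,d_T(e)\le C\log n\sum_ew_e\lambda_e.$$

Visit the samples in depth-first order of $T$, along shortest paths of $G$. A tree edge $\alpha$ of length $d_\alpha$ that separates states defines a cut $B_\alpha$. The depth-first tour crosses $\alpha$ at most twice, and only if $B_\alpha$ contains a sample. By (4), the expected length is at most
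$$2\sum_\alpha d_\alpha\min(1,k\pi(B_\alpha))\ \le\ 2kh\sum_\alpha d_\alpha w(\partial B_\alpha)\ =\ 2kh\sum_ew_e\,d_T(e).\qquad\square$$

**Lemma 5.3** (Short hops). *Let $L$ be lazy and $H=\lceil ah\rceil$. There is a reversal-invariant law on simple paths of length at most $H$, called hops, with the following properties.*

(a) *A hop starts from $\pi$ and traverses each edge $e$ with probability at most $Hw_e$.*

(b) *The endpoint kernel $F$ is reversible, has $F_{xx}\ge1/2$, and satisfies, for a universal $c_0>0$ and every cut $B$,*
$$\sum_{x\in B,\,y\notin B}\pi_xF_{xy}\ge c_0\min(\rho,\pi(B)).$$

(c) *For some positive integer $r\le C\ell$, the densities $q_j(x,y):=F^j(x,y)/\pi_y$ are at most $4/\rho$ for all $j\ge r$.*

*Proof. Proof of (a) and (b).* Choose one leg of the tour uniformly, and reverse it with probability $1/2$. It starts from $\pi$ and uses $e$ with probability at most $ahw_e$.

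A cut $B$ splits the $k$ samples with probability at least $\frac12(1-e^{-(k-1)\pi(B)})$. In that case it separates the endpoints of at least two legs. So it separates the endpoints of the chosen leg with probability at least $c\min(\rho,\pi(B))$.

Break the leg at every $H$-th vertex, with a uniformly random offset. The expected number of interior break points at $x$ is at most $ah\pi_x/H\le\pi_x$. Thus the expected counting measure of the pieces is reversal-invariant and gives mass at most $2\pi_x$ to pieces starting at $x$.

Divide this measure by $4$, and add paths of length zero to bring the starting law up to $\pi$. A cut that separates the endpoints of the leg separates those of some piece. Both claims follow.

*Proof of (c).* We use the spectral profile argument of [9]. Let $g\ge0$ have $\pi(g)=1$ and $\|g\|^2\ge4/\rho$. The function $g_+=(g-1/\rho)_+$ is supported on a set of mass at most $\rho$, and
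$$\|g_+\|^2\ge\|g\|^2-2/\rho\ge\|g\|^2/2.$$
By (b) and Cheeger's inequality for functions with such support,
$$\langle g,(I-F)g\rangle\ \ge\ \langle g_+,(I-F)g_+\rangle\ \ge\ \tfrac14c_0^2\|g\|^2.$$
As $0\preceq F\preceq I$, it follows that $\|Fg\|^2\le(1-c_0^2/4)\|g\|^2$.

A point mass has density of squared norm at most $1/\pi_{\min}$. Hence $\|q_j(x,\cdot)\|^2\le4/\rho$ for $j\ge C\ell$. Finally, use $q_{i+j}(x,y)=\langle q_i(x,\cdot),q_j(y,\cdot)\rangle$ and Cauchy–Schwarz. $\square$

*Proof of Theorem 5.1. Proof of (a).* Take the $k$ samples as hubs. Let $\Gamma$ start at $y_1$, go once around the tour, and continue to $y_2$. Its length is at most $2kn$.

For small $\varepsilon$, Lemma 3.2 applies to $\varepsilon L$ with $N=k$ and $D=\lceil ah/\varepsilon\rceil$. Let $\hat P$ be the resulting lift, and put $\hat Q=(\hat P-I)/\varepsilon$. This is a lift of $L$.

We have $\operatorname{Var}\Gamma(f)\le(2kn)^2\|f\|^2/\pi_{\min}$, independently of $\varepsilon$. So (3) gives $V^*(\hat Q)\le Cah$ for small $\varepsilon$. Since $\hat Q$ runs $\hat P$ at the times of a Poisson process of rate $1/\varepsilon$,
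$$t_{\rm mix}(\hat Q)\le C\varepsilon kD\le Cat.$$

*Proof of (b).* If $\beta(t)=0$, apply Theorem 4.1(b) with $M=\lceil3t\rceil$. Otherwise take $h=\beta(t)\ge2$. Definition (2) gives $h\ge t\pi_{\min}$, so $\rho\ge\pi_{\min}$.

*The network.* Let $R=2r+1$ and $N=\lceil C_1\ell/\rho\rceil$, with $C_1$ a large constant. Draw independent hubs $y_1,\dots,y_N$ from $\pi$. Given the hubs, link each pair of indices $i<j$ independently with probability
$$p_{ij}:=\tfrac\rho4\,q_R(y_i,y_j)\le1.$$
Realize each link, independently, as $R$ successive hops from $y_i$ conditioned to end at $y_j$.

Averaging over $y_j$ removes the conditioning, which gives the following property.

> $(\ast)$ Given $y_i$, the link $ij$ is present with probability $\rho/4$. If present, it is an unconditioned sequence of $R$ hops from $y_i$.

By reversal invariance, $(\ast)$ also holds with $i$ and $j$ exchanged.

*Connectivity.* Let $\mathcal G$ be the event that the link graph on $\{1,\dots,N\}$ is connected and has all degrees at most $N\rho$. We claim that $\mathcal G$ has probability at least $1/2$, given the positions of any three hubs.

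By $(\ast)$ and Chernoff's bound, the degree condition fails with probability at most $Ne^{-cN\rho}$. For fixed $x$, the variables $q_r(y_i,x)$ of the unconditioned hubs are independent, have mean $1$, and lie in $[0,4/\rho]$. Therefore, except with probability $ne^{-cN\rho}$,
$$\sum_iq_r(y_i,x)\ge N/2\qquad\text{for all }x. \tag{5}$$

Assume (5), and let $I$ be a non-empty proper set of indices. Put
$$g=\sum_{i\in I}q_r(y_i,\cdot),\qquad g'=\sum_{j\notin I}q_r(y_j,\cdot),\qquad S=\{g\ge N/4\}.$$
Then $g'\ge N/4$ outside $S$, and
$$W:=\sum_{i\in I,\,j\notin I}q_R(y_i,y_j)=\sum_{x,x'}\pi_xF_{xx'}\,g(x)g'(x').$$
There are three cases.

- If $\pi(S)\le\rho/8$, Lemma 5.3(c), applied to one index in $I$, gives $\pi(g\mathbf 1_{S^c})\ge1/2$. The terms with $x=x'\notin S$ then give $W\ge N/16$.
- If $\pi(S^c)\le\rho/8$, then likewise $\pi(g'\mathbf 1_S)\ge1/2$ and $W\ge N/16$.
- Otherwise Lemma 5.3(b) gives $W\ge(N/4)^2c_0\rho/8\ge N/16$.

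So $\sum p_{ij}\ge\lambda:=N\rho/64$ across every bipartition of the indices.

We finish with a standard edge-sampling estimate (cf. [11]). Let link $ij$ appear at an exponential time of rate $p_{ij}$. The graph at time $1$ is dominated by the link graph. While there are $m\ge2$ components, mergers occur at rate at least $m\lambda/2$. The expected number of components minus one is thus at most $Ne^{-\lambda/2}$ at time $1$. Since $n\le e^\ell$ and $1/\rho\le e^\ell$, the three failure probabilities total at most $1/2$ when $C_1$ is large. This proves the claim.

*Conditioning.* Let $\mathbb P'$ have density $\mathbf 1_{\mathcal G}/\mathbb P(\mathcal G\mid y_1,y_2)\le2$ with respect to the original law. Under $\mathbb P'$ the hubs $y_1,y_2$ are still independent with law $\pi$. By the claim, every hub has law at least $\pi/2$.

*The route.* On $\mathcal G$, choose a simple path from index $1$ to index $2$ in the link graph. Use each link off this path once in each direction. Use each link on it either once forward, or twice forward and once backward, according to independent fair coins. These directed links form a connected graph that is balanced except at $1$ and $2$. They can therefore be arranged into an Euler trail $\Gamma$ from $y_1$ to $y_2$.

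The purpose of the coins is that *every link is used twice in conditional mean*. The choice of the long connecting path then has no effect on the conditional mean of $\Gamma(f)$.

Put $D=\lceil N\rho\rceil RH$ and $M=ND$. The length of $\Gamma$ is at most $3RH\cdot N^2\rho/2\le2M$. By $(\ast)$ and Lemma 5.3(a), its $\mathbb P'$-expected use of an edge $e$ is at most
$$2\cdot3\binom N2\frac\rho4\,RHw_e\le Mw_e.$$
So the hypotheses of Lemma 3.2 hold under $\mathbb P'$.

*The variance.* Let $\xi_{ij}=\gamma(f)$ if link $ij$ is present with walk $\gamma$, and $\xi_{ij}=0$ otherwise. A single hop $\gamma$ satisfies
$$\mathbb E[\gamma(f)^2]\le H\,\mathbb E[\gamma(f^2)]\le H^2\|f\|^2.$$
Under the original law, $(\ast)$ and Cauchy–Schwarz give
$$\mathbb E\xi_{12}^2\le\rho R^2H^2\|f\|^2,\qquad \operatorname{Cov}(\xi_{12},\xi_{13})\le\mathbb E\big[\mathbb E(\xi_{12}\mid y_1)^2\big]\le\rho\,\mathbb E\xi_{12}^2.$$
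Links with disjoint indices are independent. Hence
$$\operatorname{Var}\sum_{i<j}\xi_{ij}\ \le\ (N^2+N^3\rho)\,\rho R^2H^2\|f\|^2\ \le\ 2ND^2\|f\|^2.$$
Passing to $\mathbb P'$ at most doubles this bound.

Given the network, $\Gamma(f)$ has mean $2\sum\xi_{ij}$ and variance at most $\sum\xi_{ij}^2$. Thus $\operatorname{Var}\Gamma(f)\le CND^2\|f\|^2$ under $\mathbb P'$. Lemma 3.2 yields $V^*\le CD$ and $t_{\rm mix}\le CM$. Finally, $D\le C\ell^3h$ and $M\le C\ell^4h/\rho\le C\ell^4t$. $\square$

*Remark* 5.4. The factor $\log n$ in the mixing time of part (a) cannot be removed. For random walk on a bounded-degree expander, $1/\Phi=O(1)$. A stationary sampler crosses $O(t)$ edges on average in time $t$, so it needs time of order $\log n$ to mix.

## 6. Circular Orderings, Hidden Observables, and Finite Horizons

We use Räcke's oblivious routing theorem [16] in the following form. There is a tree with leaf set $\mathcal X$, and a random path in $G$ for each pair of states, with this property. If a set of demands sends at most $w(\partial B)$ across each cut $B$ defined by a tree edge, then routing the demands along these paths puts expected load at most $Cw_e\log^3n$ on each edge $e$.

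Arrange the states around a circle of length $1$ in depth-first order, giving $x$ an arc of length $\pi_x$. Every tree cut is then an arc.

**Theorem 6.1** (Attainment of the floor for all observables). *Let $h>0$ and $\beta(t)\le h\le t$. There is a continuous-time sampler with*
$$\hat V\le Ch\log^3n,\qquad (\hat Vt_{\rm mix})^{1/2}\le Ct\log^3n.$$

*Proof.* Take $k$ as in (4). Split the circle into $k$ equal arcs, and let $\mu_i$, $i\in\mathbb Z_k$, be the law of the state at a uniform point of arc $i$. Then $\sum_i\mu_i=k\pi$.

In stage $j$ the sampler holds at an independent point $x_j\sim\mu_{j\bmod k}$ and then follows the routing path to $x_{j+1}$. Call $k$ stages a *turn*. In one turn, the expected number of pairs $(x_j,x_{j+1})$ separated by a tree cut $B$ is at most
$$\min(4,2k\pi(B))\le4kh\,w(\partial B).$$
So a turn uses each edge $e$ at most $kDw_e$ times in expectation, where $D=Ch\log^3n$. Before each departure, insert a bounded random number of round trips along incident edges, with means chosen to make the expected use exactly $2kDw_e$.

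Transit states record the stage modulo $k$ and the remaining itinerary, and have mean holding time $\varepsilon$. Let $\varepsilon c_x$ be the mean time per turn spent in transit at $x$. Give the hold at $x$ an exponential duration with mean $D-\varepsilon c_x/(k\pi_x)$. A turn then spends mean time $kD\pi_x$ at $x$, so this is a sampler.

Let $f$ be any mean-zero function of its state, and let $Y_j$ be the integral of $f$ over stage $j$. For small $\varepsilon$, the mean holding times along any itinerary sum to at most $2D$. Cauchy–Schwarz gives
$$\mathbb EY_j^2\le4D\ \mathbb E\int_{\text{stage }j}f^2.$$
The $Y_j$ are 1-dependent, and their means sum to zero over a turn. Hence $\hat V\le12D$.

As $\varepsilon\to0$, the stage index converges to a Poisson process of rate $1/D$ modulo $k$. After the first jump, the position has law $\mu_i$ given that the index is $i$. The limiting chain is therefore within $1/8$ of stationarity at time $Ck^2D$. So $t_{\rm mix}\le Ck^2D$ for small $\varepsilon$. Since $kh\le4t$, the theorem follows. $\square$

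We now drop both the Markov property and the long-time limit. For integers $j\ge0$, put
$$T_j:=\max_B\frac{\min(1,2^j\pi(B))}{w(\partial B)},$$
with $B$ ranging over cuts. This is the least value of $kh$ for which (4) holds with $k=2^j$.

**Theorem 6.2** (The travel cost of $2^j$ effective samples).

(a) *Let a randomly chosen walk start from $\pi$ and traverse each edge $e$ at most $2tw_e$ times in expectation. Suppose random weights on its visited states give, for every $f$, an unbiased estimate of $\pi(f)$ with variance at most $2^{-j}\operatorname{Var}_\pi f$, where $j\ge2$. Then $t\ge T_j/16$.*

(b) *For every integer $K\ge1$, there is one process, moving instantaneously along paths of $G$, with the following properties. It has law $\pi$ at all times. For every $t$, it traverses each edge $e$ at most $2tw_e$ times in expectation by time $t$. For every $j\le K$, there is $t_j\le CKT_j\log^3n$ such that the time average of every $f$ over $[0,t_j)$ has variance at most $2^{-j}\operatorname{Var}_\pi f$.*

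*Proof. Proof of (a).* Fix a cut $B$ and let $p=\pi(B)$. The estimate for $\mathbf 1_B$ has mean $p$ and second moment at most $p(p+2^{-j})$. It vanishes unless $B$ is visited. By Cauchy–Schwarz,
$$p+2t\,w(\partial B)\ \ge\ \frac p{p+2^{-j}}.$$
Since $p+2^{-j}\le3/4$, this gives $2t\,w(\partial B)\ge\frac18\min(1,2^jp)$.

*Proof of (b).* Let $b=C_2K\log^3n$ with $C_2$ a large constant. Let $t_j$ be the least power of two that is at least $bT_j$, and put $h_j=2^{-j}t_j$. Since $T_j\le T_{j+1}\le2T_j$, passing from $j$ to $j+1$ either doubles $t_j$ or halves $h_j$, and leaves the other unchanged.

A time $s$ has exactly $j$ binary digits with place values in $[h_j,t_j)$, and these sets of places are nested. Let $d_j(s)$ be the digit added at step $j$, and set $d_j=0$ for $j>K$. The word $d_1\cdots d_j$ is constant on dyadic intervals of length $h_j$. During $[0,t_j)$ it takes each value on exactly one such interval.

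Apply Owen's scrambling [15]. Attach an independent fair bit to every finite binary word. Let the $i$-th binary digit of $\theta(s)$ be $d_i(s)$ plus the bit attached to $d_1(s)\cdots d_{i-1}(s)$, modulo $2$. Then $\theta(s)$ is uniform on the circle. The process sits at the state whose arc contains $\theta(s)$, and moves along the routing paths.

During $[0,t_j)$, the point $\theta$ spends time $h_j$ in each dyadic arc of length $2^{-j}$. Condition on the bits attached to words shorter than $j$. The averages of $f$ over these $2^j$ visits are then independent. Each is unbiased for the mean of $f$ on its arc, and has second moment at most the mean of $f^2$ there. For centered $f$, the overall average therefore has variance at most $2^{-j}\|f\|^2$.

It remains to bound the traffic. Moves occur at multiples of $h_K$. Assign a move at time $s$ to the least $j$ such that $s$ is a multiple of $h_j$. There are at most $t/h_j$ such moves by time $t$. The two ends of each are uniform, and for $j\ge1$ they lie in one dyadic arc of length $2^{1-j}$. So the move crosses a tree cut $B$ with probability at most
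$$\min(2\pi(B),2^{2-j})\le2^{2-j}T_j\,w(\partial B).$$
Summing over $0\le j\le K$, the expected demand across $B$ is at most $4(K+1)t\,w(\partial B)/b$. Räcke's theorem gives the required bound. $\square$

## 7. Examples

**Tori.** Consider the walk with unit edge rates on $\mathbb Z_N^d$, with $d\ge2$ fixed. The edge-isoperimetric inequality, which is sharp in order for cubes, gives
$$\beta(t)\asymp_d(N^d/t)^{1/(d-1)}\qquad\text{for }1/\Phi\le t\le1/\kappa.$$
Up to powers of $\log N$, and for variances between $1$ and $N$, the two continuous-time frontiers are
$$(V^*)^{d-1}\,t_{\rm mix}\approx N^d,\qquad \hat V^{\,2d-1}\,t_{\rm mix}\approx N^{2d}.$$
Lifts reach bounded variance at mixing time $O(n)$, by Theorem 4.1. Any chain with bounded variance and no auxiliary states needs mixing time of order at least $n^2$, by Theorem 2.1(c).

**Simple random walk.** For the lazy walk on a connected graph with $m$ edges and edge connectivity $\lambda$, we have $\kappa=\lambda/(4m)$. The collapse threshold is therefore $\Theta(m/\lambda)$.

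**Bottleneck cycles.** On the cycle $C_n(\delta)$ of [7], with one edge weakened by a factor $\delta$, vorticity lowers $V^*$ by only $O(\delta^2)$ as $\delta\to0$. Here $\kappa=(1+\delta)/n$. After slowing time to make the chain lazy, Theorem 4.1 gives a lift with $V^*\le1/6$ and $t_{\rm mix}=O(n)$, uniformly in $\delta$.

**Multimodal targets.** Suppose $\mathcal X$ is partitioned into modes of mass at least $m$. Suppose also that every subset $S$ of a mode with $\pi(S)\le m/2$ sends weight at least $\phi\,\pi(S)$ to the rest of that mode.

A cut with $w(\partial B)\le m\Phi/2$ has mass at most $m/2$, so $\beta(2/(m\Phi))\le1/\phi$. Theorem 5.1(a) then gives a lift with
$$V^*\le\frac{C\log n}{\phi},\qquad t_{\rm mix}\le\frac{C\log n}{m\Phi}.$$
The reversible chain has $V^*\ge1/\Phi$. For the lift, the barriers between modes appear only in the mixing time.

## 8. Open Questions

1. *Logarithmic factors:* Can the powers of $\ell$ in Theorem 5.1(b) be replaced by a single $\log n$?
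2. *Bounded memory:* What is the frontier when each state has a bounded number of copies? With one copy, Theorem 2.1 need not be attained, since a tree carries no vorticity.
3. *Counting travel:* What replaces Theorems 6.1 and 6.2(b) in discrete time, where every step enters the average?
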